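# A SHORT ANALYSIS OF THE PRIMAL-DUAL SECOND-ORDER CONE APPROXIMATIONS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua's second-order cone approximations algorithm minimizes the duality gap alternately over the dual and the primal variable, within a neighborhood of the central path of radius $r$. We give a short proof of its complexity bound. For a symmetric cone of rank $n$ with its standard barrier, any $r\in(0,1)$, and a strictly feasible start in the neighborhood, each iteration after the first removes more than a fraction $r\sqrt{1-r}/\sqrt n$ of the gap. This improves the original constant. The proof compares each iterate with one full Newton step. For fixed $r<(3-\sqrt5)/2$, it also gives an $O(\sqrt\vartheta\ln\frac1\varepsilon)$ iteration bound on any regular convex cone with a $\vartheta$-logarithmically homogeneous, self-concordant barrier.

*Mathematics Subject Classification.* 90C22, 90C25, 90C51.

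*Key words and phrases.* Second-order cone, semidefinite programming, symmetric cone programming, Newton step.

## 1. Introduction

This paper simplifies the analysis of an interior-point method in which each step is an optimization over a single second-order cone.

In the theory of Nesterov and Nemirovski [7], a barrier assigns to every interior point of a cone an ellipsoid contained in that cone. The rays through the ellipsoid form a second-order cone, over which linear optimization can be done in closed form. Such cones were used for linear programming by Megiddo [5] and by Sturm and Zhang [12], and for semidefinite programming (SDP) by Berkelaar, Sturm and Zhang [1].

Chua [2] used them in an algorithm that alternates between the primal and dual problems. Fix $r\in(0,1)$, and suppose that the algorithm starts from a strictly feasible pair in its neighborhood of radius $r$. The main result of that paper [2, Theorem 6] says that, for matrices of order $n>2$, every iteration after the first lowers the duality gap by more than a fraction $c_r/\sqrt n$, where

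$$c_r=\frac{(1-r)^2}{16}\min\Big\{r^2,\frac8{23}\Big\}.$$

The result carries over to symmetric cones of rank $n$. Its proof rests on extremal estimates for the third and fourth power sums of eigenvalues. Renegar and Sondjaja [10] later analyzed a related algorithm for semidefinite and hyperbolic programming.

We prove Chua's theorem, for the same algorithm and under the same hypotheses, with $c_r$ replaced by the larger number $r\sqrt{1-r}$. The idea is that the optimality condition of each subproblem supplies a Newton step, and this step ends well inside the feasible region of the next subproblem. Testing the next optimality condition against that point shows that the two subproblems cannot both make little progress. The only spectral estimate needed is $\sum w_i^4\le(\sum w_i^2)^2$.

Section 2 fixes the notation for barriers and the approximating cones. Section 3 contains the whole proof for SDP. Section 4 treats symmetric cones and, for $r<(3-\sqrt5)/2$, general cones. Section 5 relates the proof to those in [2] and [10].

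## 2. Second-Order Cone Approximations

Let $\mathbb E$ be a Euclidean space and $K\subset\mathbb E$ a regular open convex cone, so that $K$ is nonempty and its closure contains no line. Let $K^*$ be the open dual cone.

### 2.1. Barriers and Local Norms

Let $f$ be a $\vartheta$-logarithmically homogeneous, self-concordant barrier for $K$. Its conjugate $f^*(s)=-\inf_{x\in K}\{\langle x,s\rangle+f(x)\}$ is a barrier of the same kind for $K^*$. Denote their gradients by $g,g^*$ and their Hessians by $H,H^*$. For $x\in K$ and $s\in K^*$, put

$$x^\sharp=-g(x),\qquad s^\sharp=-g^*(s),\qquad \|u\|_x^2=\langle u,H(x)u\rangle,\qquad \|u\|_s^2=\langle u,H^*(s)u\rangle .$$

We use the following textbook facts [7, 9]. The two maps $\sharp$ are mutually inverse bijections between $K$ and $K^*$. If $\|u\|_x<1$, then $x+u\in K$. Moreover,

$$H(x)x=x^\sharp,\qquad \langle x,x^\sharp\rangle=\vartheta\ge1,\qquad H^*(x^\sharp)=H(x)^{-1}, \tag{1}$$

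$$(tx)^\sharp=x^\sharp/t,\qquad \|u\|_{tx}=\|u\|_x/t\qquad(t>0). \tag{2}$$

By (1), the Cauchy–Schwarz inequality takes the form $|\langle u,v\rangle|\le\|u\|_x\|v\|_{x^\sharp}$.

These facts remain true when $(K,f)$ and $(K^*,f^*)$ are exchanged. We call the result of exchanging primal and dual objects in a statement its *dual form*.

### 2.2. The Approximating Cones

Fix $r\in(0,1)$ and let $\alpha=\sqrt{\vartheta-r^2}$. For $x\in K$ and $s\in K^*$, define

$$C(x)=\{z:\langle x,z\rangle\ge\alpha\|z\|_{x^\sharp}\},\qquad C(s)=\{z:\langle z,s\rangle\ge\alpha\|z\|_{s^\sharp}\}.$$

The first of these is written $\operatorname{cl}K_r(-g(x))$ in [2], where the following description also appears.

**Proposition 1.** *A nonzero $z$ lies in $C(x)$ if and only if $\|z-\tau x^\sharp\|_{x^\sharp}\le r\tau$ for some $\tau>0$. In particular, $C(x)\setminus\{0\}\subset K^*$.*

*Proof.* Expanding with (1) gives

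$$\|z-\tau x^\sharp\|_{x^\sharp}^2-r^2\tau^2=\big(\|z\|_{x^\sharp}-\alpha\tau\big)^2-2\tau\big(\langle x,z\rangle-\alpha\|z\|_{x^\sharp}\big).$$

This proves "if", and the choice $\tau=\|z\|_{x^\sharp}/\alpha$ proves "only if". The inclusion follows because $z/\tau$ is at local distance less than $1$ from $x^\sharp$. □

## 3. The Algorithm for Semidefinite Programming

### 3.1. Semidefinite Programming

In this section $\mathbb E$ is the space of symmetric matrices of order $n$ with the trace inner product, $K=K^*$ is the positive definite cone, and $f=-\ln\det$. Then $\vartheta=n$, $f^*=f-n$, and

$$x^\sharp=x^{-1},\qquad H(x)^{-1}u=xux,\qquad \|u\|_x^2=\operatorname{tr}\big((ux^{-1})^2\big).$$

The next proposition is the familiar quadratic convergence of Newton's iteration for the inverse. It underlies the methods of approximate centers of Roos and Vial [11] and of He, de Klerk, Roos and Terlaky [4].

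**Proposition 2.** *Let $x\in K$, $s\in K^*$ and $d=x-H(x)^{-1}s$. Then $\|x+d-s^\sharp\|_{s^\sharp}\le\|d\|_x^2$.*

*Proof.* The matrix $w=I-xs$ is similar to $I-x^{1/2}sx^{1/2}$, so its eigenvalues are real. Since $d=x-xsx$, we have $dx^{-1}=w$ and $(x+d-s^{-1})s=-w^2$. Hence

$$\|x+d-s^\sharp\|_{s^\sharp}^2=\operatorname{tr}(w^4)\le\big(\operatorname{tr}(w^2)\big)^2=\|d\|_x^4. \qquad\square$$

Put $\rho=r^2$, so that $\rho<r$. For $x,s,d$ as in the proposition,

$$\|d\|_x=r\quad\Longrightarrow\quad\|x+d-s^\sharp\|_{s^\sharp}\le\rho. \tag{3}$$

The dual form of (3) also holds, since $f^*-f$ is constant. We make no further use of matrix algebra.

### 3.2. Description of Algorithm

Given a subspace $L\subset\mathbb E$ and points $\hat x,\hat s$, let $\mathcal P=L+\hat x$ and $\mathcal D=L^\perp+\hat s$. The primal problem minimizes $\langle x,\hat s\rangle$ over $\mathcal P\cap\operatorname{cl}K$, and the dual problem minimizes $\langle\hat x,s\rangle$ over $\mathcal D\cap\operatorname{cl}K^*$. As in [2], we assume throughout that

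$$\hat x\notin L\quad\text{and}\quad\hat s\notin L^\perp,$$

since otherwise one of the two objectives is constant.

If one member of a pair $(x,s)\in\mathcal P\times\mathcal D$ is held fixed, the duality gap $\langle x,s\rangle$ differs by a constant from the objective of the other. Chua's algorithm can therefore be stated as follows.

> **Algorithm.** The input is $\varepsilon\in(0,1)$ and a pair with $x_0\in\mathcal P\cap K$ and $s_0\in\mathcal D\cap C(x_0)$. For $k=0,1,\dots$, as long as $\langle x_k,s_k\rangle>\varepsilon\langle x_0,s_0\rangle$:
>
> (a) let $s_{k+1}$ minimize $\langle x_k,\cdot\rangle$ over $\mathcal D\cap C(x_k)$;
>
> (b) let $x_{k+1}$ minimize $\langle\cdot,s_{k+1}\rangle$ over $\mathcal P\cap C(s_{k+1})$.

The condition on the input says that $(x_0,s_0)$ lies in the neighborhood $\mathcal N_2(r)$ of [2].

On the feasible set of either subproblem, the objective dominates a norm. Hence a feasible subproblem has a minimizer. That minimizer is nonzero, so it is strictly feasible by Proposition 1. The first subproblem is feasible by hypothesis, and Lemma 4 below shows that all later ones are.

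### 3.3. Optimization Over a Second-Order Cone

Let $x\in\mathcal P\cap K$, and let $s$ minimize $\langle x,\cdot\rangle$ over $\mathcal D\cap C(x)$. Put

$$\mu=\|s\|_{x^\sharp}/\alpha>0,\qquad d=x-H(x)^{-1}s/\mu .$$

**Lemma 3.** *There is $\lambda\ge0$ with $d-\lambda x\in L$. Furthermore,*

$$\langle x,s\rangle=\alpha^2\mu,\qquad\langle d,s\rangle=0,\qquad\langle d,x^\sharp\rangle=r^2,\qquad\|d\|_x=r. \tag{4}$$

*Proof.* The constraint function $h(z)=\langle x,z\rangle-\alpha\|z\|_{x^\sharp}$ is smooth near $s$, and its gradient at $s$ is $d$. The Fritz John conditions give $\lambda,\eta\ge0$, not both zero, with $\eta d-\lambda x\in L$ and $\eta h(s)=0$. Since $x\notin L$, we have $\eta\ne0$, and we scale to $\eta=1$.

Now $h(s)=0$ is the first equation in (4). The others follow in turn:

$$\langle d,s\rangle=\alpha^2\mu-\|s\|_{x^\sharp}^2/\mu=0,\qquad
\langle d,x^\sharp\rangle=\vartheta-\langle x,s\rangle/\mu=r^2,\qquad
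\|d\|_x^2=\langle d,x^\sharp-s/\mu\rangle=r^2. \qquad\square$$

We call $x^+=(x+d)/(1+\lambda)$ the *Newton point* of the subproblem. It is used only in the analysis.

**Lemma 4.** *With $\tau=\mu/(1+\lambda)$, we have*

$$x^+\in\mathcal P,\qquad\langle x^+,s\rangle=\frac{\langle x,s\rangle}{1+\lambda}=\alpha^2\tau,\qquad\|x^+-\tau s^\sharp\|_{s^\sharp}\le\rho\tau. \tag{5}$$

*In particular, $x^+$ is feasible for the next subproblem.*

*Proof.* First, $x^+-x=(d-\lambda x)/(1+\lambda)\in L$. The equalities follow from (4). Applying (3) to the pair $(x,s/\mu)$ and using (2) gives $\|x+d-\mu s^\sharp\|_{s^\sharp}\le\rho\mu$, and we divide by $1+\lambda$. Finally, $x^+\in C(s)$ by the dual form of Proposition 1, because $\rho<r$. □

The dual forms of both lemmas apply to step (b). By induction, every subproblem is feasible.

### 3.4. Analysis of Algorithm

**Theorem 5.** *Let $r\in(0,1)$, let $(x_k,s_k)$ be the iterates of the algorithm in Section 3.2, and put $\kappa=\sqrt{r(r-\rho)}/\alpha$. For every $k\ge1$,*

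$$\langle x_k,s_k\rangle\ge(1+2\kappa)\,\langle x_{k+1},s_{k+1}\rangle. \tag{6}$$

*Consequently,*

$$\frac{\langle x_k,s_k\rangle-\langle x_{k+1},s_{k+1}\rangle}{\langle x_k,s_k\rangle}>\frac{r\sqrt{1-r}}{\sqrt n}>\frac{c_r}{\sqrt n}. \tag{7}$$

*Proof.* Write $x=x_k$ and $s=s_{k+1}$. Since $k\ge1$, the point $x$ was produced by step (b). The dual form of Lemma 4 gives a Newton point $s^+\in\mathcal D$ and a number $\sigma>0$ with

$$a:=\langle x,s^+\rangle=\alpha^2\sigma\le\langle x_k,s_k\rangle,\qquad\|s^+-\sigma x^\sharp\|_{x^\sharp}\le\rho\sigma .$$

Let $d,\lambda,x^+$ belong to the subproblem that produced $s$. Since $x^+$ is feasible for the subproblem that produces $x_{k+1}$,

$$b:=\langle x^+,s\rangle=\frac{\langle x,s\rangle}{1+\lambda}\ge\langle x_{k+1},s_{k+1}\rangle>0 .$$

The vectors $d-\lambda x\in L$ and $s^+-s\in L^\perp$ are orthogonal. By (4) and the Cauchy–Schwarz inequality,

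$$\lambda\big(a-\langle x,s\rangle\big)=\langle d,s^+\rangle=\sigma r^2+\langle d,s^+-\sigma x^\sharp\rangle\ge\sigma r(r-\rho)=\kappa^2a. \tag{8}$$

Thus $\lambda>0$. As $\langle x,s\rangle=b+\lambda b$, inequality (8) says that

$$a-b\ge\lambda b+\frac{\kappa^2a}{\lambda}\ge2\kappa\sqrt{ab}.$$

Hence $a>b$, and so $a-b\ge2\kappa b$. This proves (6).

For (7), let $\gamma=r\sqrt{1-r}$. Then $c_r<\gamma<\frac12$ and $\kappa=\gamma/\sqrt{n-r^2}>\gamma/\sqrt n$. By (6), the left side of (7) is at least

$$\frac{2\kappa}{1+2\kappa}>\frac{2\gamma}{\sqrt n+2\gamma}>\frac{\gamma}{\sqrt n}. \qquad\square$$

**Corollary 6.** *For any $r\in(0,1)$ and any input as in Section 3.2, the algorithm reaches a strictly feasible pair with gap at most $\varepsilon\langle x_0,s_0\rangle$ within*

$$1+\Big\lceil\frac{\sqrt n}{r\sqrt{1-r}}\ln\frac1\varepsilon\Big\rceil$$

*iterations.*

*Proof.* By Lemma 4 and the optimality of $x_1$ and $s_1$, we have $\langle x_1,s_1\rangle\le\langle x_0,s_1\rangle\le\langle x_0,s_0\rangle$. By (7), each later iteration multiplies the gap by less than $\exp(-r\sqrt{1-r}/\sqrt n)$. □

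## 4. Extension to Symmetric and General Cones

Lemmas 3 and 4 and the proof of (6) use only Section 2, together with (3) and its dual form for some $\rho<r$. To treat another cone, it is therefore enough to verify (3) and its dual form.

### 4.1. Symmetric Cones

A symmetric cone $K$ of rank $n$ is the interior of the cone of squares of a Euclidean Jordan algebra of rank $n$. Let $e$ be the identity and $P$ the quadratic representation, and use the trace inner product. The standard barrier $f=-\ln\det$ has

$$\vartheta=n,\qquad f^*=f-n,\qquad x^\sharp=x^{-1},\qquad H(x)^{-1}=P(x)=P(x^{-1})^{-1}.$$

We recall two facts from [3, Chapters II and III].

1. For $p,q\in K$, the operator $P(p)$ is self-adjoint, $P(p)q\in K$, and
$$P(p)e=p^2,\qquad P(P(p)q)=P(p)P(q)P(p),\qquad (P(p)q)^{-1}=P(p)^{-1}q^{-1}.$$
2. Each $v\in K$ can be written as $\sum_{i=1}^n v_ie_i$, where $v_i>0$ and the $e_i$ are orthonormal idempotents with sum $e$. Then $v^{-1}=\sum v_i^{-1}e_i$ and $P(v)e_i=v_i^2e_i$.

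**Theorem 7.** *Proposition 2, Theorem 5 and Corollary 6 hold for every symmetric cone of rank $n$ with its standard barrier, and every $r\in(0,1)$.*

*Proof.* Only Proposition 2 needs a new proof. Let $Q=P(x^{1/2})$ and $v=Qs\in K$. By the first fact,

$$x=Qe,\qquad P(x)=Q^2,\qquad s^{-1}=Qv^{-1},\qquad QP(s)Q=P(v).$$

Thus $d=Q(e-v)$, and $x+d-s^{-1}=Qz$ with $z=2e-v-v^{-1}$. By the second fact, $\|d\|_x^2=\sum(1-v_i)^2$ and

$$\|Qz\|_{s^\sharp}^2=\langle z,P(v)z\rangle=\sum v_i^2(2-v_i-v_i^{-1})^2=\sum(1-v_i)^4\le\|d\|_x^4. \qquad\square$$

### 4.2. General Cones

Chua [2, Section 5] raises the possibility of running the algorithm on cones that are not symmetric. Our proof covers this case when $r$ is small enough.

**Theorem 8.** *Let $K$ be a regular open convex cone with a $\vartheta$-logarithmically homogeneous, self-concordant barrier. Let $0<r<(3-\sqrt5)/2$ and $\rho=r^2/(1-r)^2$. For any input as in Section 3.2, the algorithm is well defined and (6) holds for all $k\ge1$. For fixed $r$, it therefore stops within $1+\lceil O(\sqrt\vartheta\ln\frac1\varepsilon)\rceil$ iterations.*

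*Proof.* The restriction on $r$ gives $\rho<r$. By symmetry, it suffices to prove (3), which is a standard estimate (compare [6, Lemma 1]).

Suppose $\|d\|_x=r$. Put $y=x^\sharp$ and $u=s-y$, so that $d=-H^*(y)u$ and $\|u\|_y=r$. By [7, Theorem 2.1.1],

$$(1-tr)^2H^*(y)\preceq H^*(y+tu)\preceq(1-tr)^{-2}H^*(y)\qquad(0\le t\le1). \tag{9}$$

We have

$$x+d-s^\sharp=g^*(s)-g^*(y)-H^*(y)u=Gu,\qquad G=\int_0^1\big(H^*(y+tu)-H^*(y)\big)\,dt.$$

Integrating (9) gives $\pm G\preceq\frac r{1-r}H^*(y)$, and so $\|Gu\|_x\le r^2/(1-r)$. Taking $t=1$ in (9) and inverting gives $H(s^\sharp)\preceq(1-r)^{-2}H(x)$. Hence $\|Gu\|_{s^\sharp}\le\rho$, which is (3).

The iteration bound follows from (6) as in Corollary 6, since $\kappa>\sqrt{r(r-\rho)/\vartheta}$. □

This order of complexity is already known for other algorithms on general cones [7, 8]. Note also that the present algorithm needs the Hessians of both $f$ and $f^*$, whereas that of Papp and Varga [8] needs only the primal barrier.

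## 5. Comparison with Earlier Analyses

The algorithm and the optimality conditions in Lemma 3 are Chua's, as is the use of orthogonality between $L$ and $L^\perp$. The proofs differ in the point against which those conditions are tested. In [2] it is the previous iterate $s_k$. That point lies on the boundary of $C(x_k)$, where the Cauchy–Schwarz argument in (8) gives only $\langle d,s_k\rangle\ge0$. Strict progress is then obtained from three further inequalities [2, Claim 7], the two power-sum estimates [2, Lemmas 12 and 13], and a case distinction on the size of a multiplier.

We test against $s^+$ instead. Its relative distance from the axis of $C(x_k)$ is at most $r^2$, so Cauchy–Schwarz is enough. We also avoid the scaling point used in [2, Proposition 5] to prove $\|s\|_{x^\sharp}=\|x\|_{s^\sharp}$, because Lemma 4 keeps the subproblems feasible without that identity.

The closest later work known to us is that of Renegar and Sondjaja [10]. Their algorithm moves $x$ toward the optimal solution of a second-order cone relaxation, with a step chosen by minimizing a quadratic polynomial. They show that the dual solution then lies in a narrower cone [10, Proposition 4.1]. They deduce that, of any two consecutive iterations, at least one lowers the gap by a fraction of order $r\sqrt{1-r}/\sqrt n$.

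Thus both the idea of gaining room inside the next cone and this dependence on $r$ appear in [10], for a different algorithm. Indeed, when $\lambda>0$, their relaxed optimum is $d/\lambda$, and $x^+$ lies on the segment joining it to $x$. Choosing the full Newton step on that segment is what reduces the centering estimate to the identity in Proposition 2, and the rest of the analysis to inequality (8).

## References

Statement numbers for [2] refer to its manuscript version.

[1] A. B. Berkelaar, J. F. Sturm, and S. Zhang. Polynomial primal-dual cone affine scaling for semidefinite programming. *Appl. Numer. Math.*, 29:317–333, 1999.

[2] C. B. Chua. The primal-dual second-order cone approximations algorithm for symmetric cone programming. *Found. Comput. Math.*, 7:271–302, 2007.

[3] J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Oxford University Press, 1994.

[4] B. He, E. de Klerk, C. Roos, and T. Terlaky. Method of approximate centers for semi-definite programming. *Optim. Methods Softw.*, 7:291–309, 1997.

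[5] N. Megiddo. A variation on Karmarkar's algorithm. Preliminary report, IBM San Jose Research Laboratory, 1984.

[6] Yu. Nesterov. Asymmetric long-step primal-dual interior-point methods with dual centering. arXiv:2503.10155, 2025.

[7] Yu. Nesterov and A. Nemirovski. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.

[8] D. Papp and A. Varga. Interior-point algorithms with full Newton steps for nonsymmetric convex conic optimization. arXiv:2502.16020, 2025.

[9] J. Renegar. *A Mathematical View of Interior-Point Methods in Convex Optimization.* SIAM, 2001.

[10] J. Renegar and M. Sondjaja. A polynomial-time affine-scaling method for semidefinite and hyperbolic programming. arXiv:1410.6734, 2014.

[11] C. Roos and J.-Ph. Vial. A polynomial method of approximate centers for linear programming. *Math. Program.*, 54:295–305, 1992.

[12] J. F. Sturm and S. Zhang. An $O(\sqrt nL)$ iteration bound primal-dual cone affine scaling algorithm for linear programming. *Math. Program.*, 72:177–194, 1996.
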